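# Data Market Design with Private Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data seller offers a menu of priced experiments to a buyer who must guess a binary state. If only the buyer's belief is private, two experiments suffice for optimal revenue (Bergemann et al., 2018). Ravindranath et al. (2023) also make the buyer's payoff from a correct guess private, drawing it independently of the belief, and the menus they learn still have at most two experiments. We ask how much a short menu can lose in this model. For payoffs in $[1,H]$, the worst-case ratio of the optimal revenue to the revenue from $k$ experiments is $\Theta(1+\sqrt{(\log H)/k})$. Thus no fixed menu size guarantees a positive fraction of the optimal revenue, even with two states, two actions and independence. The gain comes from false alarms, which screen buyers by their confidence. In contrast, if the reciprocal of the payoff is a mixture of $\kappa$ unimodal distributions, the worst-case loss from a single price is exactly a factor $2\kappa$, and there is no loss when $\kappa=1$ and beliefs are symmetric. We also solve an instance with uniform payoffs in which every optimal menu has a continuum of options.

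## 1 Introduction

Buyers of data differ in what they already believe and in how much depends on their decision. Two lenders may assign the same default probability to a borrower while considering loans of very different sizes. A credit bureau that sells them a report observes neither the probability nor the size of the loan. We call the buyer's payoff from a correct decision her *stake*.

Bergemann et al. (2018) solve the seller's problem with two states and two actions when the stake is known. An optimal menu needs at most two experiments, so one price for full information earns at least half of the optimal revenue.

Ravindranath et al. (2023) use the RochetNet architecture to learn menus when the stake and the belief are both private and are drawn independently. When both are uniform (their Setting E), the network sells only full information, at a price of $0.14$. With bimodal beliefs and stakes uniform on $[c,1]$ (Setting F), it learns a second experiment, which disappears once $c<0.55$.

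These findings suggest that uncertainty about stakes keeps menus short, and may even shorten them. We study whether this is a property of the model or of the particular distributions. *How many experiments does the seller need when stakes are private, and how much is lost with fewer?*

### 1.1 Contributions

Our main result answers this question up to a constant factor for every menu size (Theorem 2). If stakes lie in $[1,H]$ and beliefs in $[\eta,1-\eta]$, the worst-case loss from offering $k$ experiments is a factor
$$\Theta\left(1+\min\left\{\sqrt{\frac{\log H}{k}},\ \frac{\log(1/\eta)}{k}\right\}\right).$$
The upper bound uses explicit experiments with two signals. The lower bound holds for every menu with $k$ distinct prices, however many experiments and signals it has. The square root is due to independence: with correlated stakes and beliefs, one price can lose a factor $\Theta(\log H)$.

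A second result identifies stake distributions for which short menus do well (Theorem 7). If the reciprocal of the stake is unimodal, one price is optimal for every symmetric belief distribution and earns half of the optimum for every belief distribution. This covers all log-concave stake densities. For mixtures of $\kappa$ such distributions, the worst-case factor is exactly $2\kappa$.

A third result shows that exact optimality can require infinite menus even under the uniform stakes of Setting E (Theorem 8). We give a belief distribution, and an optimal menu in closed form, for which no finite list of options is optimal.

### 1.2 Related work

The closest work is by Kuwahara et al. (2026), who let both beliefs and payoffs be private. They give necessary and sufficient integral conditions for one price to be optimal, and a stochastic-order sufficient condition in the style of Haghpanah and Hartline (2021). They verify optimality when the belief and the stake are independent and uniform on intervals, with stakes bounded away from zero. This essentially settles Setting E. Their results decide whether the loss from one price is zero, while ours bound the loss when it is not. Theorem 7(i) overlaps with their uniform example, and neither statement contains the other. Huang et al. (2026) prove optimality of one price in a different model, where the type describes the errors of the buyer's own dataset.

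With known payoffs, Bergemann et al. (2022) show that one price can lose a factor $\Theta(m)$ with two states and $m$ actions, and an unbounded factor with three states. Zhong (2018) obtains a continuum of experiments from a rich action set. These results enlarge the decision problem, whereas we keep it binary.

For physical goods, finite menus can lose an unbounded factor when values are correlated (Briest et al., 2015; Hart and Nisan, 2019), but not with two independent goods (Hart and Nisan, 2017). We borrow from these lower bounds the device of making a type's probability inversely proportional to its value. Our monotone price schedules recall the FedEx problem (Fiat et al., 2016), and false alarms act like the costly screening instruments of Yang (2021). Lemma 6 extends to private stakes the result of Bergemann et al. (2018) that optimal experiments are non-dispersed. We combine it with a standard symmetrization argument (Maskin and Riley, 1984).

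## 2 Preliminaries

There is one buyer, and the state and her action both lie in $\{0,1\}$. She receives her stake $v>0$ if they match, and zero otherwise. Her belief $\theta\in(0,1)$ is the probability she assigns to state $0$. Unless we say otherwise, $v$ and $\theta$ are independent. Write
$$x=v\theta,\qquad y=v(1-\theta),\qquad s=\min\{\theta,1-\theta\},\qquad z=vs=\min\{x,y\}.$$
Here $z$ is the value of full information, and a small $s$ indicates a confident buyer.

### 2.1 The Menu Design Problem

An *option* is a triple $(a,b,p)$, where $a$ and $b$ are the probabilities of a wrong action in states $0$ and $1$, and $p\ge0$ is a price. The buyer's utility is $v$ minus the *cost* $ax+by+p$. Acting without information gives the *outside options* $(1,0,0)$ and $(0,1,0)$.

A *menu* is a closed set $M\subseteq\{(a,b,p)\in\mathbb R_{\ge0}^3:a+b\le1\}$ that contains both outside options. The buyer chooses an option of least cost, breaking ties toward the highest price, and pays $t_M(v,\theta)$.

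**Incentive compatibility and obedience.** This formulation accounts for misreports, disobedience and their combination. A priced experiment with any signal set yields one option for each decision rule. Rules with $a+b>1$ cost more than $z$ and can be discarded. The closure of the remaining options of an incentive compatible, individually rational mechanism, together with the outside options, is a menu with at least the same revenue.

Conversely, an option with $a+b\le1$ is an experiment that recommends an action. Ignoring or reversing the recommendation is no better than the best outside option.

**Benchmarks.** Let $\mathrm{OPT}$ be the supremum of $\mathbb E[t_M]$ over all menus. Let $\mathrm{Rev}_k$ be the supremum over menus with at most $k$ distinct positive prices, a class that includes all menus of $k$ experiments. No buyer pays more than $z$, so $\mathrm{Rev}_1$ equals the revenue from pricing full information,
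$$\mathrm{FRev}=\sup_{p>0}\ p\Pr[z\ge p],$$
which we assume is finite. For $0<A\le B$ we have
$$\mathbb E[z\,\mathbf 1\{A\le z\le B\}]\le A\Pr[z\ge A]+\int_A^B\Pr[z\ge p]\,dp\le\Big(1+\ln\frac BA\Big)\mathrm{FRev}.\tag{1}$$

We also use the *single-good bound* (Myerson, 1981; Riley and Zeckhauser, 1983): an individually rational menu of priced lotteries for one good of random value $z\ge0$ earns at most $\sup_p p\Pr[z\ge p]$.

**Misses and false alarms.** A buyer is on the *left side* if $\theta\le1/2$ and on the *right side* otherwise. A *miss* is an error in the state she considers unlikely, and a *false alarm* is an error in the state she considers likely. Thus the miss rate $\mu$ and false-alarm rate $\varphi$ of an option are $(\mu,\varphi)=(a,b)$ on the left and $(b,a)$ on the right.

The buyer's *surplus* over her best outside option is $z\,q(s)-p$, where
$$q(s)=1-\mu-\varphi\,\frac{1-s}{s}$$
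is the option's *quality*. Quality is at most one and is nondecreasing in $s$. Moreover,
$$q(s)\ge1-\mu-\varphi/s,\qquad\text{and}\qquad q(s)\le0\ \text{ whenever }\varphi\ge2s.\tag{2}$$

**Example 1.** Let $v=100$ with probability $0.01$, and $v=1$ otherwise. Let $\theta=1/2$ with probability $0.1$, and $\theta=1/20$ otherwise. The best price for full information is $1/2$, which earns $0.0545$.

Now offer full information at price $5$, together with the option $(0,\frac1{19},\frac9{19})$. Its false alarms make this option worthless to confident buyers, whatever their stake. Undecided buyers purchase it, and confident buyers with high stakes pay $5$. Revenue rises to $0.1\cdot\frac9{19}+0.009\cdot5\approx0.0924$.

## 3 Menu Size in the Setting with General Stakes

Let $G(k,H,\eta)$ be the supremum of $\mathrm{OPT}/\mathrm{Rev}_k$ over independent distributions with $1\le v\le H$ and $s\ge\eta$. We allow $H=\infty$ and $\eta=0$. All proofs are in Appendix A.

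**Theorem 2 (Revenue of Short Menus).** *For an integer $k\ge1$, $H\ge1$ and $0\le\eta\le1/2$, let*
$$g=\min\left\{\sqrt{\frac{\log_8H}{k}},\ \frac{\log_8(1/\eta)}{k}\right\}.$$
*Then*
$$\max\left\{1,\frac{\lfloor g\rfloor}{66}\right\}\le G(k,H,\eta)\le192\,(2+3g).$$

With unrestricted beliefs, $O(\log H)$ experiments therefore secure a constant fraction of the optimal revenue, and $o(\log H)$ experiments do not. The lower bound applies to any architecture that outputs $k$ priced experiments, however it is trained.

The proof rests on two lemmas. The first bounds the payments of any menu by schedules that charge more to more confident buyers.

**Lemma 3.** *For every menu $M$ and each side, there are nonincreasing functions $P_\lambda:(0,1/2]\to[0,\infty]$, indexed by $\lambda\in[0,1]$, such that every type on that side satisfies*
$$t_M(v,\theta)\le2z\int_0^1\mathbf 1\{z\le P_\lambda(s)\le2z\}\,d\lambda.$$

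The second lemma implements such schedules through false alarms. A buyer is at *level* $i\ge1$ if $2^{-i-1}<s\le2^{-i}$. A *ladder* is specified by a side, a finite set $I$ of levels that are congruent modulo $3$, and positive prices $p_i$ that are nondecreasing in $i\in I$. For each $i\in I$, it offers at price $p_i$ the option that has, for that side, no misses and false-alarm rate $2^{-i-2}$.

**Lemma 4.** *In a ladder, every buyer on its side who is at a level $i\in I$ and has $z\ge2p_i$ pays at least $p_i$.*

Lemma 3 bounds revenue by a sum $\sum_ic_i$ with one term per level. A ladder collects a constant fraction of any $k$ of these terms. Independence makes each term a product, and the Cauchy–Schwarz inequality then gives $(\sum_i\sqrt{c_i})^2=O(1+\log H)\,\mathrm{FRev}$. This controls the remaining terms and produces the square root.

The upper bound in Theorem 2 thus needs only a single price or a ladder with at most $k$ priced options. The proof also shows that, for all independent distributions, the supremum of revenue over ladders of any size is at least $\mathrm{OPT}/192$.

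The next result separates the roles of independence, false alarms and irregular stakes.

**Proposition 5.**

1. *Over all joint distributions of $(v,\theta)$ with $1\le v\le H$, the supremum of $\mathrm{OPT}/\mathrm{FRev}$ is $\Theta(1+\log H)$.*
2. *For any joint distribution, a menu in which almost every buyer chooses an option without false alarms earns at most $2\,\mathrm{FRev}$.*
3. *Suppose $v$ and $\theta$ are independent, and for some $\tau^*\in(0,\infty)$ the curve $R(\tau)=\tau\Pr[v\ge\tau]$ is nondecreasing on $(0,\tau^*]$ and nonincreasing on $[\tau^*,\infty)$. Then $\mathrm{OPT}\le8\,\mathrm{FRev}$.*

Part 3 covers every regular stake distribution that has a monopoly price.

## 4 Optimal Menus in the Setting with Unimodal Stakes

Call the stake *inverse-unimodal with mode* $v_0\in(0,\infty)$ if the distribution function of $1/v$ is convex to the left of $1/v_0$ and concave to its right. If $v$ has a density $f$, this means that $v^2f(v)$ is nondecreasing up to $v_0$ and nonincreasing afterwards. The class contains point masses, log-concave densities, lognormal distributions, and Pareto distributions of index at least one.

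For these stakes, error that is common to both states can be converted into price. Given a menu $M$, define
$$M^\circ=\{(a-e,\ b-e,\ p+v_0e):(a,b,p)\in M,\ e=\min\{a,b\}\}.$$
Every option of $M^\circ$ errs in at most one state.

**Lemma 6.** *If $v$ is inverse-unimodal with mode $v_0$, then $M^\circ$ is a menu, and $\mathbb E_v[t_{M^\circ}(v,\theta)]\ge\mathbb E_v[t_M(v,\theta)]$ for every $\theta$.*

### 4.1 Guarantees for a Single Price

**Theorem 7 (Single-Price Bounds).**

*(i) If $v$ is inverse-unimodal and $\theta$ has the same distribution as $1-\theta$, then $\mathrm{OPT}=\mathrm{FRev}$.*

*(ii) If the distribution of $v$ is a mixture of $\kappa$ inverse-unimodal distributions, then $\mathrm{OPT}\le2\kappa\,\mathrm{FRev}$ for every belief distribution.*

*(iii) For every $\kappa\ge1$, the factor $2\kappa$ cannot be reduced, even when $v$ takes only $\kappa$ values.*

Part (ii) applies with $\kappa=1$ to Setting F for every $c$, and part (i) applies to Setting E. In Setting E, $2z$ is a product of two independent uniform variables, so the price $u/2$ earns $\frac u2(1-u+u\ln u)$. The maximizer is the root of $1-u+2u\ln u=0$ in $(0,1)$. The optimal price is approximately $0.1423$, in agreement with the learned menu.

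### 4.2 An Optimal Menu with a Continuum of Options

Define
$$h(u)=\frac{e^u}{e^u+1+u},\qquad x_1=\int_0^{1/2}h(u)\,du,\qquad x_0=e^{-1/2}x_1.$$
Let $\Theta$ be the belief distribution given, up to a normalizing constant, by
$$\int F\,d\Theta=\int_{x_0}^{x_1}F(\theta)\,d\theta+\int_0^{1/2}F(h(u))\,h(u)\,du.\tag{3}$$
It has one group of beliefs roughly between $0.15$ and $0.25$, and another just above $1/2$.

**Theorem 8.** *Let $v\sim U[0,1]$ and $\theta\sim\Theta$. It is optimal to offer full information at price $3x_0/2$, together with the options*
$$\big(a,\ 0,\ x_0\ln(1/a)\big),\qquad e^{-1/2}\le a\le1.$$
*Every optimal menu contains a continuum of options. In particular, no finite collection of experiments with finite signal sets is optimal.*

## 5 Conclusion

With private stakes, a seller can use false alarms to charge confident buyers more than undecided ones. The worst-case advantage over $k$ experiments is of order $1+\sqrt{(\log H)/k}$. For inverse-unimodal stakes, which include those in the experiments of Ravindranath et al. (2023), the advantage over one price is at most two, although the optimal menu may still be infinite.

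Our results have limitations. The constants in Theorem 2 are not optimized, and its lower bound uses stakes spread over many orders of magnitude. We do not derive the threshold $c\approx0.55$ observed in Setting F. We also treat only one buyer. Under competition, a false alarm sent to one buyer benefits her rivals, and the corresponding menu-size question remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Fix the side. For all $z>0$ and $s\in(0,1/2]$, let
$$w(z,s)=\max_{M}\{q(s)-p/z\}\in[0,1]$$
be the buyer's surplus as a fraction of $z$. This function is nondecreasing in both arguments. Hence $P_\lambda(s)=\inf\{z>0:w(z,s)>\lambda\}$ is nonincreasing in $s$.

The option chosen at $(z,s)$ is also available at $(2z,s)$, so
$$w(2z,s)-w(z,s)\ge \frac{t_M}{2z}.$$
Every $\lambda$ with $w(z,s)\le\lambda<w(2z,s)$ satisfies $z\le P_\lambda(s)\le2z$. The integral in the lemma is therefore at least $t_M/(2z)$. ∎

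For a side $S$ and a nonincreasing function $P$, define
$$\Phi(S,P)=\mathbb E\big[2z\,\mathbf 1\{\theta\in S,\ z\le P(s)\le2z\}\big].$$
Taking expectations in Lemma 3 and adding the two sides gives, for any joint distribution,
$$\mathrm{OPT}\le2\sup_{S,P}\Phi(S,P).\tag{4}$$

### A.2 Proof of Lemma 4

By (2), the option for level $i$ has quality at least $1-2^{-i-2}/s>1/2$ for this buyer. It therefore gives her positive surplus. An option for a level $j\le i-3$ has false-alarm rate at least $2^{-i+1}\ge2s$, so its quality is nonpositive. Neither such an option nor an outside option gives positive surplus. She thus chooses the option for some level $j\ge i$ and pays $p_j\ge p_i$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $T\le\mathrm{Rev}_k$ be the larger of $\mathrm{FRev}$ and the supremum of revenue over ladders with at most $k$ levels. Fix $S$ and $P$. Put
$$\tau(s)=\frac{P(s)}{2s},\qquad f(\tau)=\tau\Pr[\tau\le v\le2\tau],\qquad m_i=\mathbb E[s\,\mathbf 1\{\theta\in S,\text{ level }i\}],$$
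with $f(0)=f(\infty)=0$. The condition $z\le P(s)\le2z$ is equivalent to $\tau(s)\le v\le2\tau(s)$. By independence,
$$\Phi(S,P)\le4\,\mathbb E\big[s\,f(\tau(s))\,\mathbf 1\{\theta\in S\}\big].\tag{5}$$
Bounding $f(\tau(s))$ by its supremum on each level, and splitting the levels modulo $3$, gives
$$\Phi(S,P)\le12\sup\sum_{i\in I}m_if(\tau(s_i)).\tag{6}$$
The supremum is over finite sets $I$ of levels congruent modulo $3$, and over points $s_i$ at level $i$.

Fix such a choice, and write $\tau_i=\tau(s_i)$ and $c_i=m_if(\tau_i)$. Discard the levels with $c_i=0$.

*Step 1: any $k$ of the terms $c_i$ sum to at most $8T$.* On these levels, use the ladder for side $S$ with prices $p_i=P(s_i)/8=\tau_is_i/4$. These are nondecreasing in $i$.

A buyer at level $i$ has $s_i/2<s<2s_i$. If she is on side $S$ and has $v\ge\tau_i$, then $z\ge2p_i$, so she pays at least $p_i$ by Lemma 4. The probability of being on side $S$ at level $i$ is at least $m_i/(2s_i)$. The revenue from this level is therefore at least
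$$\frac{\tau_is_i}{4}\cdot\frac{m_i}{2s_i}\cdot\Pr[v\ge\tau_i]\ge\frac{c_i}{8}.$$

*Step 2: if $H<\infty$, then $(\sum_i\sqrt{c_i})^2\le\Lambda T$, where $\Lambda=1+\ln(8H^2)$.* For $i<j$ in $I$, monotonicity of $P$ gives
$$\tau_j/\tau_i\ge s_i/s_j>2^{j-i-1}\ge4.$$
The intervals $[\tau_i,2\tau_i]$ are thus disjoint, and so $\sum_if(\tau_i)\le\mathbb E[v]$.

Since $c_i>0$ forces $1/2\le\tau_i\le H$, the same display gives $2^{j-i}\le4H$. The values of $s$ at levels in $I$ therefore lie within a factor $8H$ of one another, and the corresponding values of $z$ lie within a factor $8H^2$. By Cauchy–Schwarz, independence and (1),
$$\Big(\sum_i\sqrt{c_i}\Big)^2\le\Big(\sum_im_i\Big)\mathbb E[v]=\mathbb E[z\,\mathbf 1\{\theta\in S,\text{ level in }I\}]\le\Lambda\,\mathrm{FRev}\le\Lambda T.$$

*Step 3: combine the bounds.* By Step 1, each term outside the $k$ largest is at most $8T/k$. Hence
$$\sum_ic_i\le8T+\sqrt{\frac{8T}{k}}\sum_i\sqrt{c_i}\le8T\Big(1+\sqrt{\frac{\Lambda}{8k}}\Big)\le8T\Big(2+\sqrt{\frac{\log_8H}{k}}\Big),$$
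where the last inequality uses $\Lambda\le8+8\log_8H$.

If $\eta>0$, then $|I|\le\log_2(1/\eta)$. Splitting $I$ into groups of at most $k$ levels and applying Step 1 gives, for any $H$,
$$\sum_ic_i\le8T\Big(1+\frac{3\log_8(1/\eta)}{k}\Big).$$
Thus $\sum_ic_i\le8T(2+3g)$. By (4) and (6), $\mathrm{OPT}\le192(2+3g)T$.

Applying Step 1 to all of $I$ proves the claim in Section 3 about ladders of any size.

**Lower bound.** Clearly $G\ge1$. Let $r$ be any integer with $1\le r\le g$. We construct an instance with $\mathrm{OPT}/\mathrm{Rev}_k\ge r/66$.

Put $K=kr$. For $1\le i,j\le K$, let
$$\theta_i=s_i=8^{-i},\qquad v_j=8^{r(j-1)},\qquad z_{ij}=v_js_i=8^{r(j-1)-i}.$$
Draw $\theta_i$ with probability proportional to $1/s_i$, and independently draw $v_j$ with probability proportional to $1/v_j$. Type $(i,j)$ then has probability $\gamma/z_{ij}$ for a constant $\gamma>0$. The instance is admissible because $v_j\le8^{kr^2}\le H$ and $s_i\ge8^{-kr}\ge\eta$.

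The belief $s_i$ is at level $3i$, and $z_{ii}$ is nondecreasing in $i$. Use the left-side ladder with price $z_{ii}/2$ at level $3i$. By Lemma 4, each type $(i,i)$ contributes at least $\gamma/2$, so
$$\mathrm{OPT}\ge\gamma kr/2.\tag{7}$$

Now take any menu with at most $k$ positive prices. Its revenue is $\gamma\sum_{i,j}t_{ij}/z_{ij}$, where $t_{ij}$ is the payment of type $(i,j)$. Say that a price is in *class* $c\in\mathbb Z$ if it lies in $(8^{c-1},8^c]$. At most $k$ classes are used.

Let $Q_c(s)\in[0,1]$ be the highest left-side quality among options priced at most $8^c$. It is nondecreasing in $c$ and in $s$. A buyer who pays a price $p$ in class $c$ weakly prefers her choice to every option priced at most $8^{c-2}$. Hence
$$z\big(Q_c(s)-Q_{c-2}(s)\big)\ge p-8^{c-2}\ge\tfrac7{64}\,8^c.\tag{8}$$

Divide the indices $i$ into $k$ blocks of $r$ consecutive integers. Let $s_n^-$ and $s_n^+$ be the smallest and largest beliefs in block $n$, and put
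$$D_{c,n}=Q_c(s_n^+)-Q_{c-2}(s_n^-).$$
By (8), a type in block $n$ who pays in class $c$ satisfies
$$t_{ij}/z_{ij}\le8^c/z_{ij}\le\tfrac{64}{7}D_{c,n}.$$
Within one block, the numbers $z_{ij}$ are distinct powers of $8$. Summing a geometric series, these types contribute at most $\frac87\cdot\frac{64}7D_{c,n}\le11D_{c,n}$ to $\sum t_{ij}/z_{ij}$.

Finally, write
$$D_{c,n}=\big[Q_c(s_n^+)-Q_c(s_n^-)\big]+\big[Q_c(s_n^-)-Q_{c-2}(s_n^-)\big].$$
For each used class, the first bracket sums over blocks to at most $1$, since the intervals $[s_n^-,s_n^+]$ are disjoint. For each block, the second bracket sums over classes to at most $2$, by telescoping. The sum of $D_{c,n}$ over used classes and all blocks is thus at most $3k$.

This gives $\mathrm{Rev}_k\le33\gamma k$. Together with (7), it proves the bound. ∎

### A.4 Proof of Proposition 5

**Part 1.** Take two types in the event defining $\Phi(S,P)$, with $s\le s'$ and values $z,z'$. Then
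$$z\le Hs\le Hz'\qquad\text{and}\qquad z'\le P(s')\le P(s)\le2z.$$
All values in this event therefore lie within a factor $2H$ of one another. By (1) and (4), $\mathrm{OPT}\le4(1+\ln(2H))\,\mathrm{FRev}$.

For the lower bound, let $K=1+\lfloor\log_{64}H\rfloor$. For $1\le i\le K$, the type $(v,\theta)=(64^{i-1},8^{-i})$ has value $z_i=8^{i-2}$. Give it probability $\gamma/z_i$, where $\gamma$ is a normalizing constant. Then $\mathrm{FRev}\le8\gamma/7$, while the ladder with price $z_i/2$ at level $3i$ earns at least $\gamma K/2$.

**Part 2.** On a fixed side $S$, an option without false alarms gives surplus $(1-\mu)z-p$. Such options are lotteries for one good of value $z$. By the single-good bound, side $S$ contributes at most $\sup_pp\Pr[\theta\in S,\ z\ge p]\le\mathrm{FRev}$.

**Part 3.** Fix $S$ and $P$. For each $s$, consider the closed interval with endpoints $P(s)/2$ and $\tau^*s$. The first endpoint is nonincreasing in $s$ and the second is increasing, so any two of these intervals intersect. The supremum $p$ of their lower endpoints is finite and lies in all of them.

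Thus $p/s$ lies between $\tau(s)$ and $\tau^*$ for every $s$. With $R(0)=R(\infty)=0$, this gives
$$s\,f(\tau(s))\le s\,R(\tau(s))\le s\,R(p/s)=p\Pr_v[vs\ge p].$$
By (5), $\Phi(S,P)\le4\,\mathrm{FRev}$, and (4) completes the proof. ∎

### A.5 Proof of Lemma 6

The map defining $M^\circ$ is continuous, does not lower prices, and fixes the outside options. Preimages of bounded sets are therefore bounded, so $M^\circ$ is closed and is a menu.

Put $w_0=1/v_0$. Khinchine's theorem states that a distribution unimodal about $w_0$ is a mixture of uniform distributions on intervals with one endpoint at $w_0$, where the point mass at $w_0$ is allowed (Feller, 1971, Section V.9). It suffices to prove the inequality when $1/v$ has one of these distributions.

Fix $\theta$, and for $w\ge0$ define
$$N_M(w)=\inf_{(a,b,p)\in M}\{a\theta+b(1-\theta)+pw\}.$$
This function is concave and continuous. For $w>0$, the buyer with stake $1/w$ solves this minimization, so her payment is a supergradient of $N_M$ at $w$. If $1/v$ is uniform between $w_0$ and $w\ne w_0$, the expected payment is therefore
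$$\frac{N_M(w)-N_M(w_0)}{w-w_0}.$$

Passing to $M^\circ$ adds $\min\{a,b\}(w/w_0-1)$ to each term in the infimum. Hence $N_{M^\circ}-N_M$ is zero at $w_0$, nonnegative above $w_0$, and nonpositive below it. The quotient does not decrease.

If $v=v_0$, every option keeps its cost and weakly increases in price. The payment again does not decrease. ∎

### A.6 Proof of Theorem 7

**Part (i).** Given $M$, let $M^\top$ be the menu with $a$ and $b$ exchanged. By symmetry of beliefs, it earns the same revenue.

Let $\bar M=\frac12(M+M^\top)$ be the menu of all averages of an option of $M$ and an option of $M^\top$. Costs are linear in options, so $t_{\bar M}=\frac12(t_M+t_{M^\top})$. By Lemma 6, $\bar M^\circ$ earns at least as much as $M$. It is invariant under exchanging $a$ and $b$, and all its options have $ab=0$.

Consider a buyer with $x\le y$. If $(0,b,p)$ minimizes her cost in $\bar M^\circ$, then so does $(b,0,p)$, at the same price. Her payment is thus determined by minimizing $az+p$ over the options $(a,0,p)\in\bar M^\circ$. By symmetry, the same minimization determines the payment when $x>y$.

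This is a menu of lotteries for one good of value $z$, with allocation probabilities $1-a$. By the single-good bound, it earns at most $\mathrm{FRev}$.

**Part (ii).** First let $\kappa=1$. Replace $\theta$ by $1-\theta$ with probability $1/2$. This leaves $\mathrm{FRev}$ unchanged, and every menu keeps at least half of its revenue. Part (i) gives $\mathrm{OPT}\le2\,\mathrm{FRev}$.

For a mixture with weights $\pi_n$, let $\mathrm{OPT}_n$ and $\mathrm{FRev}_n$ refer to the $n$th component. Since $\pi_n\mathrm{FRev}_n\le\mathrm{FRev}$,
$$\mathrm{OPT}\le\sum_{n=1}^\kappa\pi_n\mathrm{OPT}_n\le2\sum_{n=1}^\kappa\pi_n\mathrm{FRev}_n\le2\kappa\,\mathrm{FRev}.$$

**Part (iii).** Let $\beta\ge6$. The stakes are $\beta^{\kappa j}$ for $1\le j\le\kappa$. For each $1\le i\le\kappa$, there is a left belief with $s=\beta^{-i}$ and a right belief with $s=\beta^{-\kappa^2-i}$.

Draw stakes and beliefs independently, with probabilities proportional to $1/v$ and $1/s$. Each type then has probability $\gamma/z$ for a constant $\gamma$. The $2\kappa^2$ values of $z$ are distinct powers of $\beta$, so
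$$\mathrm{FRev}\le\gamma\beta/(\beta-1).$$
Also, every left value exceeds every right value.

Call the $2\kappa$ types with $i=j$ *targets*. For a target with parameters $s$ and $z$, offer an option with price $(1-5/\beta)z$ and false-alarm rate $2s/\beta$. Its miss rate is $0$ for a left target and $2/\beta$ for a right target. By (2), the option has quality at least $1-4/\beta$ for its target, who obtains positive surplus from it.

A priced option that is cheaper than a target's own is of one of two kinds:

- It was designed for the same side and a smaller index $i$. Its false-alarm rate is then at least $2s$.
- It was designed for the right side, and the target is on the left. Its false-alarm rate for this target is then $2/\beta\ge2s$.

In both cases its quality is nonpositive, by (2). Each target therefore pays at least her own price, and $\mathrm{OPT}\ge2\kappa\gamma(1-5/\beta)$. Letting $\beta\to\infty$ proves the claim. ∎

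### A.7 Proof of Theorem 8

We omit the normalizing constant in (3). The odds $h(u)/(1-h(u))=e^u/(1+u)$ increase strictly on $[0,1/2]$, and $1/2\le h<0.53$ there. Hence $0.15<x_0<x_1<0.27$. Put $\ell_1=3x_0/2<x_1$.

The stake is inverse-unimodal with mode $1$. By Lemma 6, passing from $M$ to $M^\circ$ does not lower revenue, and it does not increase the cardinality of the menu. It therefore suffices to prove both claims for menus in which every option has $ab=0$.

**Step 1: express revenue through level sets.** In such a menu, the least cost is $L=\min\{A(x),B(y)\}$, where
$$A(x)=\min_{(a,0,p)\in M}(ax+p)\le x,\qquad B(y)=\min_{(0,b,p)\in M}(by+p)\le y.$$
Both functions are continuous and nondecreasing. For $\ell>0$, let
$$X(\ell)=\inf\{x:A(x)\ge\ell\},\qquad Y(\ell)=\inf\{y:B(y)\ge\ell\}.$$
These lie in $[\ell,\infty]$. A type has $L\ge\ell$ exactly when $v\ge\max\{X(\ell)/\theta,\ Y(\ell)/(1-\theta)\}$.

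For fixed $\theta$, the cost $L$ is concave in $v$, and the payment is $L-v\,\partial_vL$ for almost every $v$. Integrating by parts, the mean payment is $2\int_0^1L\,dv-L|_{v=1}$. Substituting $L=\int_0^\infty\mathbf 1\{L\ge\ell\}\,d\ell$ gives
$$\mathbb E[t_M]=\int_0^\infty J(X(\ell),Y(\ell))\,d\ell,\qquad J(X,Y)=\int\psi\Big(\max\Big\{\frac X\theta,\frac Y{1-\theta}\Big\}\Big)d\Theta,\tag{9}$$
where $\psi(\nu)=1-2\nu$ for $\nu\le1$, and $\psi(\nu)=0$ for $\nu>1$.

**Step 2: maximize $J$ over $X,Y\ge\ell$.** All beliefs lie in $(0.15,0.53)$. If $X\ge1/2$ or $Y\ge0.45$, the argument of $\psi$ is always at least $1/2$, so $J\le0$. For $Y<0.45$ we have $Y/(1-\theta)<1$, so $J$ is nonincreasing in $Y$ on this range.

Let $\ell\le\ell_1$. It remains to study $J(X,\ell)$ for $\ell\le X<1/2$, where (3) gives
$$J(X,\ell)=\int_{x_0}^{x_1}\Big(1-\frac{2X}{\theta}\Big)\mathbf 1\{\theta\ge X\}\,d\theta+\int_0^{1/2}\Big(h(u)-2\max\Big\{X,\frac{\ell e^u}{1+u}\Big\}\Big)du.$$
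This is continuous in $X$. Let $U$ be the length of the set $\{u\in[0,1/2]:\ell e^u/(1+u)<X\}$, which is positive when $X>\ell$. Using $\ln(x_1/x_0)=1/2$, we find
$$\partial_XJ(X,\ell)=\begin{cases}-1-2U,&X<x_0,\\ 2\ln(X/x_0)-2U,&x_0<X<x_1,\\ -2U,&X>x_1.\end{cases}$$

In the middle range, put $u=\ln(X/x_0)$. Since the odds are strictly increasing, $u-U$ has the sign of $\ell e^u/(1+u)-X$. This is the sign of $\ell-x_0(1+u)$. Therefore $J(\cdot,\ell)$ has a unique maximizer on $[\ell,1/2)$, namely
$$X^*(\ell)=\begin{cases}\ell,&\ell\le x_0,\\ x_0e^{\ell/x_0-1},&x_0\le\ell\le\ell_1.\end{cases}$$

At $\ell=\ell_1$ we have $X^*=x_1$, and $J(x_1,\ell_1)=\int_0^{1/2}h(u)\,du-x_1=0$. Thus $J\le0$ whenever $X,Y\ge\ell_1$. For $\ell<\ell_1$,
$$J(X^*(\ell),\ell)>J(x_1,\ell)\ge J(x_1,\ell_1)=0.$$
So for $\ell<\ell_1$, the point $(X^*(\ell),\ell)$ maximizes $J$ over all $X,Y\ge\ell$, and every maximizer has $X=X^*(\ell)$.

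**Step 3: verify the menu.** For the menu in the theorem, $B(y)=\min\{y,\ell_1\}$ and
$$A(x)=\begin{cases}x,&x\le x_0,\\ x_0\big(1+\ln(x/x_0)\big),&x_0\le x\le x_1,\\ \ell_1,&x\ge x_1.\end{cases}$$
Hence $(X(\ell),Y(\ell))=(X^*(\ell),\ell)$ for $\ell\le\ell_1$. For $\ell>\ell_1$, both coordinates are infinite and $J=0$. The menu maximizes the integrand in (9) at every $\ell$, so it is optimal.

Any other optimal menu with $ab=0$ must have $X(\ell)=X^*(\ell)$ for almost every $\ell<\ell_1$. By continuity, its function $A$ equals $x_0(1+\ln(x/x_0))$ on $[x_0,x_1]$. This function is strictly concave, so each option attains the minimum defining $A$ at no more than one point of the interval. The menu therefore contains a continuum of options. ∎
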